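# Closed-Loop Limits of Block-Recursive Output Correction: Worst-Case Bursts and Sensor-Coverage Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-Recursive Output Correction (BROC) fits a spatially shared affine map to the errors of a frozen PDE surrogate. Its stability guarantee for autoregressive use requires $Lb<1$, where $L$ is the Lipschitz constant of the surrogate and $b$ is the gain of the correction. We determine how far this condition can be relaxed when the ungated corrector keeps updating from bounded observations, with $q$ corrected values per location and a fixed delay $D$.

Under dense sensing the condition is unnecessary. With forgetting, the rollout is bounded for every $L$. Without forgetting, its worst-case size at decision $t$ is $\Theta(t^{(qD+1)/2})$ for every $L>0$. For a prescribed gain with $Lb>1$, the worst burst at late decisions scales as $(Lb)^{qD}$. Our bounds match within a factor polynomial in $qD$ when the ridge parameter is fixed, $Lb$ is bounded away from one, and forgetting is mild. For $Lb\ge4$, the same exponent is forced on every shared affine rule that fits its matured data within a constant factor of the best map of norm $b$.

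Under sparse sensing the protection is limited. If a fraction $p$ of the locations is resampled at each decision, the worst-case threshold for a bounded $r$-th moment is $(1-p)(L\beta)^r=1$, where $\beta$ is the explicit maximal gain. For static sensors the threshold remains $L\beta=1$.

## 1 Introduction

Online output correction improves a frozen surrogate without retraining it. BROC (Anonymous, 2027) regresses delayed measurements on the local forecast vector and applies the fitted map at every location. Its authors report that feeding corrected forecasts back into the surrogate gives a further gain. They support this use with a sufficient condition for contraction, their Equation 43: the surrogate's Lipschitz constant times the gain of the correction must be below one.

This condition excludes much of the intended use. A surrogate for an unstable flow need not be contractive, and correcting an underestimated amplitude requires a gain above one. The condition also treats the correction as fixed, as do the rollout experiments in that paper. If measurements continue to arrive, the regression is trained on forecasts produced by its own earlier corrections. We ask whether this loop restrains itself, and how large the forecast can become before it does.

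The answer rests on a counting principle. A large forecast paired with a bounded measurement teaches the regression to suppress one direction. There are $q$ directions, and each lesson takes $D$ decisions to arrive. A disturbance can therefore be amplified $qD$ times. We show that no way of mixing or revisiting directions does substantially better.

We make three contributions, all for Lipschitz surrogates and bounded observations:

- Under dense sensing, we bound the rollout without a small-gain condition. A time-invariant affine surrogate, which may be contractive, attains both the base and the exponent of the bound when forgetting is mild or absent.
- We prove that the exponent $qD$ persists for all approximately optimal shared affine fits.
- We find the worst-case stability thresholds for static and randomly resampled sensors.

## 2 Related Work

Neural PDE rollouts have been stabilized by training through the solver and by iterative refinement (Um et al., 2020; Lippe et al., 2023). Recursive ridge correction of frozen forecasters under label delay is also studied by Fujimoto & Nishi (2026). We are not aware of a worst-case analysis of such correctors when their outputs drive the surrogate.

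**Adaptive feedback.** Regressing measurements on a model's own outputs is the output-error method of Landau (1976). Bursting and self-stabilization are known phenomena in adaptive systems (Anderson, 1985; Macchi & Jaidane-Saidane, 1989). Miller (2017) proves uniform stability bounds for a projection estimator. Determinant ratios are a standard tool for least squares (Lai & Wei, 1982; Guo, 1997). Abbasi-Yadkori & Szepesvári (2011) bound a closed loop by charging each bad step to a newly explored direction. We build on these ideas, using a difference of two log-determinants whose range does not depend on the size of the burst.

**Sharp limits.** Chen & Hazan (2021) show that controlling an unknown linear system has a cost exponential in its dimension. Chen et al. (2021) obtain gain bounds that are optimal up to constants in the exponent, and analyze least squares in dimension one. Ho (2026) finds an exact minimax value in the scalar case. Our bounds identify the base and the exponent in every dimension, and for BROC at every delay. Our coverage threshold has the form of the critical arrival probability for Kalman filtering (Sinopoli et al., 2004). Here the dynamics may be nonlinear, and the corrector has no model of them.

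## 3 Block-Recursive Correction in Closed Loop

### 3.1 Forecast and Feedback Representation

At decision $t\ge1$, the base forecast is $Z_t\in\mathbb R^{N\times q}$, with one row $z_{t,j}$ per location. Each row concatenates the lead times and variables of a block, and all variables are corrected. We write $\|Z\|^2=N^{-1}\sum_j|z_j|^2$, with $|\cdot|$ the Euclidean norm. The corrected forecast $\widetilde Z_t$ is fed back:

$$Z_{t+1}=f_t(\widetilde Z_t),\qquad \|f_t(X)\|\le c+L\|X\|,\qquad \|Z_1\|\le c. \tag{1}$$

Every $L$-Lipschitz surrogate satisfies Equation 1 for a suitable $c$. Dependence on $t$ allows bounded forcing. For bounded true fields, bounds on $\|\widetilde Z_t\|$ are error bounds up to an additive constant.

### 3.2 Update and Gain

Block $t$ is measured on a set $S_t$ of $m$ locations, with readings $y_{t,j}$. These readings are first used at decision $t+D$, where $D\ge1$. Let $\phi_{t,j}=[1;z_{t,j}]$ and $J=[0;I_q]$, so that $z_{t,j}=J^\top\phi_{t,j}$. With forgetting factor $\gamma\in(0,1]$, define

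$$\Sigma_t=\frac1m\sum_{j\in S_t}\phi_{t,j}\phi_{t,j}^\top,\qquad G_t=\gamma G_{t-1}+\Sigma_t,\qquad G_t=0\ \ (t\le0).$$

Adding $J$ to BROC's residual matrix gives its output map. For ridge parameter $\lambda>0$,

$$\widetilde z_{t,j}=B_t^\top\phi_{t,j},\qquad (G_{t-D}+\lambda I)B_t=\lambda J+\sum_{s=1}^{t-D}\frac{\gamma^{t-D-s}}m\sum_{j\in S_s}\phi_{s,j}y_{s,j}^\top. \tag{2}$$

The *gain* is $\|J^\top B_t\|_2$, the quantity in BROC's contraction condition. Throughout,

$$n=qD,\qquad a_t=\sum_{s=1}^{t-D}\gamma^{t-D-s},\qquad K_t=\lambda+a_t,\qquad \beta_t=\tfrac12\Big(1+\sqrt{K_t/\lambda}\Big).$$

For readings bounded as in Assumption 2, the gain never exceeds $\beta_t$ (Lemma 1). Let $\beta=\lim_t\beta_t$, which is finite exactly when $\gamma<1$.

## 4 Guarantees

Suppose sensing is dense and the gain is at most $b\ge1$ up to decision $\tau$. Theorem 1 gives

$$\|\widetilde Z_\tau\|\le5(n+1)\sqrt{\Big(1+\frac{1+c^2}{\lambda}\Big)K_\tau}\;\max\Big\{1,\frac{Lb}{\sqrt\gamma}\Big\}^{n}. \tag{3}$$

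The small-gain argument alone would permit growth $(Lb)^\tau$. Equation 3 replaces the horizon in the exponent by $qD$ and does not depend on the grid size. Since $b=\beta_\tau$ is always admissible, the rollout is bounded for $\gamma<1$. It is $O(\tau^{(n+1)/2})$ for BROC's default $\gamma=1$.

Now suppose $\gamma<1$ and a fraction $p=m/N$ of the locations is resampled at each decision. Theorem 4 bounds the $r$-th moment of the rollout whenever $(1-p)(L\beta)^r<1$. This criterion does not involve $q$ or $D$.

The proof of Equation 3 also applies to adaptive regulation. For a $q$-dimensional linear plant with identity input matrix, bounded disturbances, and unknown dynamics of norm at most $M\ge1$, tuned least squares has peak at most $15(q+1)^2M^q$. Every deterministic controller has worst-case peak at least $M^q$ (Corollary 1).

## 5 Worst-Case Constructions

### 5.1 Dense Sensing

Theorem 2 uses a steady target and a time-invariant affine surrogate. At one group of locations the surrogate underestimates the target, so BROC learns a gain above one. Elsewhere the surrogate carries a small pulse around a ring. The pulse spends $D$ decisions in each coordinate and leaves just as the measurements that would suppress it arrive.

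For $Lb>1$, the resulting burst matches Equation 3 within a factor $O(n^2)$. This comparison holds for fixed $\lambda$, $Lb$ bounded away from one, and $\gamma\ge n/(n+1)$. For $\gamma=1$, the construction also attains the order $\tau^{(n+1)/2}$ for every $L>0$. Thus feedback can produce such a burst even when the uncorrected rollout converges.

### 5.2 Other Fitting Rules

Changing the regularizer or the optimizer does not remove the exponent if the fit remains competitive. Consider any shared affine rule whose cumulative loss is within a constant factor, plus $o(t)$, of the best map of norm $b\ge1$. For $Lb\ge4$ and dense sensing, Theorem 3 forces a burst of order $\sqrt\tau(Lb)^{qD}$. The constant is independent of $L$, $b$, and $\tau$. This construction uses a time-varying Lipschitz surrogate.

### 5.3 Sparse and Dynamic Sensing

Under sparse sensing, the shared map also amplifies locations that the regression does not see. One such location suffices for the converse statements in Table 1.

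Table 1: Worst-case behavior over Lipschitz surrogates and grids, with bounded readings and $p<1$.

| Sensing | Bounded if | Counterexample if |
|---|---|---|
| Dense | $\gamma<1$ | $\gamma=1$ (polynomial bursts) |
| Resampled, $r$-th moment | $(1-p)(L\beta)^r<1$ | $(1-p)(L\beta)^r>1$ |
| Static | $L\beta<1$ | $L\beta>1$ |

At the 1% coverage used in BROC's experiments, resampling raises the mean-square threshold for $L\beta$ from $1$ to about $1.005$. For $\gamma=1$, no $L>0$ and no coverage below one gives a worst-case guarantee.

## 6 Discussion

The upper bounds establish boundedness, not improvement over the frozen surrogate. The dense-sensing examples use carefully timed perturbations, and we do not claim that they are typical. None of the examples contradicts BROC's rollout experiments, in which updates are switched off. We do not analyze the optional gate, and clipping the fed-back field falls outside our lower bounds. Equality in the sparse thresholds and the sharp dependence of Equation 3 on small $\gamma$ remain open.

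## 7 Conclusion

With bounded observations and continued updates, dense sensing replaces BROC's small-gain condition by a finite budget of $qD$ amplification steps, and an affine surrogate can spend that budget. Static sparse sensing permits no worst-case relaxation. Random resampling relaxes the $r$-th moment threshold by exactly the factor $(1-p)^{-1/r}$.

## AI use statement

An AI system produced the results and the text. The proofs have not been machine-checked, and no experiments were run.

## A Theoretical Details

### A.1 Notation and sensing protocol

**Assumption 1.** The loop satisfies Equation 1 with $L>0$. Except in Theorem 3, corrections are given by Equation 2.

**Assumption 2.** The readings, including any noise, satisfy $m^{-1}\sum_{j\in S_t}y_{t,j}y_{t,j}^\top\preceq I_q$ for every $t$. In particular, $|y_{t,j}|\le1$ suffices.

Sensing is *dense* if $m=N$. It is *static* if one uniformly random $m$-subset is used at every decision. It is *resampled* if the $S_t$ are independent uniformly random $m$-subsets. In the random cases, the maps $f_t$ and the potential readings at all locations are fixed in advance. Let $\Pi=JJ^\top$, and let $e_i$ denote the coordinate vectors of $\mathbb R^q$.

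### A.2 Formal statements

**Theorem 1.** *Under Assumptions 1–2 and dense sensing, Equation 3 holds whenever $b\ge1$ and $\|J^\top B_t\|_2\le b$ for all $t\le\tau$.*

**Theorem 2.** *Fix $q,D,\lambda,\gamma,L$. The following examples use dense sensing on $N=2q+2n$ locations, a steady target, and a time-invariant affine $L$-Lipschitz surrogate. They satisfy Assumptions 1–2 with $c=\sqrt q$.*

*(a) Let $b$ be finite with $1<b\le\beta$ and $Lb>1$. There is a surrogate such that, for every sufficiently large $\tau$, some initial forecast keeps all gains at most $b$ and gives*

$$\|\widetilde Z_\tau\|\ge\frac{1-(Lb)^{-1}}{10\sqrt{n+1}}\sqrt{K_\tau}\,(Lb)^n.$$

*(b) Let $\gamma=1$. For every sufficiently large $\tau$, some surrogate and initial forecast give*

$$\|\widetilde Z_\tau\|\ge\frac{\sqrt{K_\tau}\,(L\beta_\tau)^n}{10\sqrt{n+1}}.$$

For dense sensing, let $Y_s$ stack the readings of block $s$, and define

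$$\mathcal L_t(B)=\sum_{s\le t-D}\big\|Y_s-[\mathbf 1,Z_s]B\big\|^2.$$

Fix $\Lambda\ge1$, $b\ge1$, and a function $\Gamma(t)=o(t)$. Call a possibly randomized rule *competitive* if, on all data satisfying Assumption 2, its matrices obey

$$\mathcal L_t(B_t)\le\Lambda\min_{\|B\|_2\le b}\mathcal L_t(B)+\Gamma(t). \tag{4}$$

BROC with $\gamma=1$ minimizes $\mathcal L_t(B)+\lambda\|B-J\|_{\rm F}^2$. It is therefore competitive with $\Lambda=1$ and $\Gamma=\lambda q(b+1)^2$.

**Theorem 3.** *Let $Lb\ge4$. For every sufficiently large $\tau$, there are a steady target, an initial forecast, and $L$-Lipschitz maps $f_t$, satisfying Equation 1 with $c=2$ and Assumption 2, on which every competitive rule has*

$$\|\widetilde Z_\tau\|\ge\tfrac14(10\Lambda)^{-q/2}(n+1)^{-q}\sqrt\tau\,(Lb)^n.$$

**Theorem 4.** *Adopt Assumptions 1–2. Let $p\in(0,1)$ be rational, $m=pN$, and $r>0$.*

*(a) If $L\beta<1$, the rollout is bounded for every sensor schedule.*

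*(b) If $(1-p)(L\beta)^r<1$ and sensing is resampled, then $\sup_t\mathbb E\|\widetilde Z_t\|^r<\infty$.*

*(c) If $L\beta>1$ and $\delta>0$, there are a grid and an example for which static sensing gives exponential divergence with probability at least $1-p-\delta$.*

*(d) If $(1-p)(L\beta)^r>1$, there are a grid and an example for which resampled sensing makes $\mathbb E\|\widetilde Z_t\|^r$ grow exponentially.*

*The examples have a steady target and a time-invariant affine $L$-Lipschitz surrogate. Parts (c) and (d) allow $\beta=\infty$.*

**Corollary 1.** *Consider $x_{t+1}=Ax_t+u_t+w_t$ in $\mathbb R^q$, where $\|A\|_2\le M$, $M\ge1$, and $|x_1|,|w_t|\le1$. Let $u_t=-\widehat A_tx_t$, where $\widehat A_t$ minimizes*

$$\sum_{s<t}\gamma^{t-1-s}|x_{s+1}-u_s-\widehat Ax_s|^2+\lambda\|\widehat A\|_{\rm F}^2,\qquad\gamma=\frac q{q+1},\quad\lambda=\frac{q(q+1)}{M^2}.$$

*Then $\sup_t|x_t|\le15(q+1)^2M^q$. Every deterministic causal controller that does not know $A$ has $|x_{q+1}|\ge M^q$ on some admissible instance.*

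### A.3 Gain and potential estimates

**Lemma 1.** *Under Assumption 2, $B_t^\top(G_{t-D}+\lambda I)B_t\preceq K_tI$ and $\|B_t\|_2\le\beta_t\le\sqrt{K_t/\lambda}$.*

*Proof.* Stack the matured features and readings into matrices $\Phi$ and $Y$, with row weights $(\gamma^{t-D-s}/m)^{1/2}$. Then $\Phi^\top\Phi=G_{t-D}$ and $Y^\top Y\preceq a_tI$. For a unit vector $v$, put $w=B_tv$. Equation 2 gives

$$|\Phi w|^2+\lambda|w|^2=\langle\Phi w,Yv\rangle+\lambda\langle w,Jv\rangle.$$

By Cauchy–Schwarz, the right side is at most $\sqrt{K_t}$ times the square root of the left side. This proves the first claim. The same identity gives

$$\lambda(|w|^2-|w|)\le\langle\Phi w,Yv\rangle-|\Phi w|^2\le a_t/4,$$

so $|w|\le\beta_t$. The last inequality follows from $K_t\ge\lambda$. □

For $V\succ0$, the bound $B^\top VB\preceq KI$ is equivalent to $BB^\top\preceq KV^{-1}$. It therefore implies

$$\operatorname{tr}(B^\top\Sigma B)\le K\operatorname{tr}(V^{-1}\Sigma)\qquad(\Sigma\succeq0). \tag{5}$$

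For $\theta>0$, define the potential

$$\Psi(V)=\log\det V-\log\det(V+\theta\Pi)=-\log\det(I_q+\theta J^\top V^{-1}J).$$

**Lemma 2.** *The function $\Psi$ is nondecreasing in the Loewner order, and $\Psi(\alpha V)\ge\Psi(V)+q\log\alpha$ for $0<\alpha\le1$. If $V_k\succeq\operatorname{diag}(\lambda,\mu I_q)$ for all $k$, with $\mu>0$, then*

$$\sum_{k=s}^{t}\big(\Psi(V_k)-\Psi(V_{k-D})\big)\le n\log(1+\theta/\mu). \tag{6}$$

*For every $V\succ0$ and $\Sigma\succeq0$,*

$$1+\operatorname{tr}(V^{-1}\Sigma)\le e^{\Psi(V+\Sigma)-\Psi(V)}\Big(1+\operatorname{tr}\big((V+\theta\Pi)^{-1}\Sigma\big)\Big). \tag{7}$$

*Proof.* The first two claims follow from the second formula for $\Psi$. That formula also gives $-q\log(1+\theta/\mu)\le\Psi(V_k)\le0$. The sum in Equation 6 telescopes to $D$ values of $\Psi$ minus $D$ other values, which proves the bound.

Let $P=\Sigma^{1/2}V^{-1}\Sigma^{1/2}$ and $Q=\Sigma^{1/2}(V+\theta\Pi)^{-1}\Sigma^{1/2}$, so that $P\succeq Q\succeq0$. We use $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, together with $I+Q\preceq(1+\operatorname{tr}Q)I$:

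$$\begin{aligned}e^{\Psi(V+\Sigma)-\Psi(V)}=\frac{\det(I+P)}{\det(I+Q)}&=\det\big(I+(I+Q)^{-1/2}(P-Q)(I+Q)^{-1/2}\big)\\&\ge1+\frac{\operatorname{tr}(P-Q)}{1+\operatorname{tr}Q}=\frac{1+\operatorname{tr}P}{1+\operatorname{tr}Q}.\end{aligned}$$

This is Equation 7. □

### A.4 Dense-sensing upper bound

*Proof of Theorem 1.* By Lemma 1, we may assume $b\le\beta_\tau$. Set

$$K=K_\tau,\qquad g=\max\{1,Lb/\sqrt\gamma\},\qquad\mu=nK/b^2,\qquad\nu=\mu(1+1/n)^3g^2,\qquad\theta=\nu-\mu.$$

For $t\le\tau$, let $\omega_t=\gamma^{\tau-t}$ and $V_t=\omega_tG_t+\lambda I+\mu\Pi$. This rescaling removes the forgetting: $V_t=V_{t-1}+\omega_t\Sigma_t$ for $t\ge1$. Since $\omega_{t-D}\le1$, Lemma 1 and the gain bound give

$$B_t^\top V_{t-D}B_t\preceq(K+\mu b^2)I=(n+1)KI.$$

Define $U_t=1+\omega_t\operatorname{tr}(V_{t-D}^{-1}\Sigma_t)$ for $t\ge1$, and $U_0=0$. Under dense sensing, $\|\widetilde Z_t\|^2=\operatorname{tr}(B_t^\top\Sigma_tB_t)$. Equation 5 yields

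$$\omega_t\|\widetilde Z_t\|^2\le(n+1)KU_t. \tag{8}$$

Let $\Delta_t=\Psi(V_t)-\Psi(V_{t-D})$. We have $V_t\succeq V_{t-D}+\omega_t\Sigma_t$ and $V_{t-D}+\theta\Pi\succeq\operatorname{diag}(\lambda,\nu I_q)$. Monotonicity of $\Psi$ and Equation 7 give

$$U_t\le e^{\Delta_t}\Big(1+\frac1\lambda+\frac{\omega_t\|Z_t\|^2}\nu\Big).$$

Next, apply $(x+y)^2\le(n+1)x^2+(1+1/n)y^2$ to Equation 1. Using Equation 8, $\omega_t=\omega_{t-1}/\gamma$, and $(n+1)K=(1+1/n)\mu b^2$, we obtain

$$\frac{\omega_t\|Z_t\|^2}\nu\le\frac{(n+1)c^2}\nu+\frac{(1+1/n)^2\mu L^2b^2}{\gamma\nu}U_{t-1}\le\frac{c^2b^2}{Kg^2}+\frac n{n+1}U_{t-1}.$$

This also holds for $t=1$, since $\|Z_1\|\le c$. Therefore

$$U_t\le e^{\Delta_t}\Big(\kappa+\frac n{n+1}U_{t-1}\Big),\qquad\kappa=1+\frac1\lambda+\frac{c^2b^2}{Kg^2}.$$

Unrolling the recursion and applying Equation 6 to each window gives

$$U_\tau\le\kappa\sum_{s=1}^\tau\Big(\frac n{n+1}\Big)^{\tau-s}e^{\Delta_s+\dots+\Delta_\tau}\le\kappa(n+1)(\nu/\mu)^n\le e^3\kappa(n+1)g^{2n}.$$

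By Equation 8,

$$\|\widetilde Z_\tau\|\le e^{3/2}(n+1)\sqrt{\kappa K}\,g^n. \tag{9}$$

Finally, $b^2\le K/\lambda$ implies $\kappa\le1+(1+c^2)/\lambda$, and $e^{3/2}<5$. □

### A.5 Matching affine construction

*Proof of Theorem 2.* Arrange the locations into $q$ calibration pairs and $n$ ring pairs. The target $Y$ equals $\pm\sqrt{N/2}\,e_i$ on calibration pair $i$ and vanishes on the ring. Thus $N^{-1}Y^\top Y=I_q$.

For $1\le\ell\le n$, let $E_\ell$ equal $\pm\sqrt{N/2}\,e_{\lceil\ell/D\rceil}$ on ring pair $\ell$ and vanish elsewhere. Extend the index modulo $n$. These fields are orthonormal in the inner product associated with $\|\cdot\|$. For $0<\varepsilon<1$, define

$$f(X)=\varepsilon Y+L\sum_{\ell=1}^n\langle X,E_\ell\rangle E_{\ell+1}.$$

This map is $L$-Lipschitz, and $\|f(0)\|\le\sqrt q$. Put $t_0=\tau-n$ and $Z_1=\varepsilon Y+\xi_1E_{1-t_0}$, with $\xi_1>0$ chosen below.

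**Exact dynamics.** We claim that $Z_t=\varepsilon Y+\xi_tE_{t-t_0}$ for all $t$. If this holds up to $t$, the opposite signs within each pair make the intercept row of $B_t$ vanish. The remaining block is diagonal, with entries

$$\frac{\lambda+a_t\varepsilon}{H_t+h_{t,i}},\qquad H_t=\lambda+a_t\varepsilon^2.$$

Here $h_{t,i}$ is the discounted sum of $\xi_s^2$ over matured blocks whose pulse used coordinate $i$. Write $h_t$ for its value at the coordinate used at decision $t$. The claim follows by induction, with

$$\xi_{t+1}=\frac{L\rho_t}{1+h_t/H_t}\,\xi_t,\qquad\rho_t=\frac{\lambda+a_t\varepsilon}{H_t}.$$

The sequence $\rho_t\ge1$ is nondecreasing and bounds the gain. Put $\pi_t=\prod_{s<t}(L\rho_s)^2$, so that $\xi_t^2\le\xi_1^2\pi_t$.

At decision $t_0+\ell$, with $1\le\ell\le n$, every matured block issued after $t_0$ used a coordinate smaller than $\lceil\ell/D\rceil$. Consequently,

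$$h_t\le\xi_1^2\sum_{s\le\min(t,t_0)}\pi_s\qquad(t\le\tau).$$

Define

$$R=\sum_{t\le\tau}\frac{H_\tau}{H_t}\sum_{s\le\min(t,t_0)}\frac{\pi_s}{\pi_{t_0}},\qquad\xi_1^2=\frac{H_\tau}{R\,\pi_{t_0}}.$$

Then $\sum_{t\le\tau}h_t/H_t\le1$, so $\prod_{t\le\tau}(1+h_t/H_t)\le e$. The ring part of the corrected forecast therefore gives

$$\|\widetilde Z_\tau\|\ge e^{-1}\rho_\tau\xi_1\sqrt{\pi_\tau}\ge e^{-1}\sqrt{\rho_\tau^2H_\tau/R}\;(L\rho_{t_0})^n. \tag{10}$$

**Bounding $R$.** Suppose $L\rho_t\ge g_0$ for $t\ge t_1$, where $g_0>1$ is fixed and $t_1=o(\tau)$. For $t_1\le s\le t_0$, we have $\pi_s/\pi_{t_0}\le g_0^{-2(t_0-s)}$. For $s<t_1$, the bound $\rho_s\ge1$ gives

$$\pi_s/\pi_{t_0}\le\max\{1,1/L\}^{2t_1}g_0^{-2(t_0-t_1)}.$$

Hence $\pi_s/\pi_{t_0}=e^{-\Omega(\tau)}$ uniformly over $s\le\tau/2$. Since $H_\tau/H_t\le1+\tau/\lambda$, these terms contribute $o(1)$ to $R$.

The other terms have $t>\tau/2$. For them, $a_t\ge a_\tau(t-D)/(\tau-D)$ gives $H_\tau/H_t\le3$ once $\tau\ge4D$. For large $\tau$,

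$$R\le o(1)+3\sum_{k\ge0}(n+1+k)g_0^{-2k}\le\frac{4(n+1)}{(1-g_0^{-2})^2}. \tag{11}$$

Also $R\ge1$, so $\xi_1$ is exponentially small. With either choice of $\varepsilon$ below, $\|Z_1\|\le\sqrt q$ for large $\tau$.

**Choosing $\varepsilon$.** We have $a_t=4\lambda\beta_t(\beta_t-1)$ and $K_t=\lambda(2\beta_t-1)^2$. Substituting $\varepsilon=1/(2\beta_t)$ gives

$$\rho_t=\beta_t,\qquad H_t\le2\lambda,\qquad\rho_t^2H_t=\lambda\beta_t(2\beta_t-1)\ge K_t/2. \tag{12}$$

Moreover, $\rho_t^2H_t$ is nondecreasing in $\varepsilon\in(0,1]$. Its derivative has the sign of $a_t\lambda(1-\varepsilon)$.

For part (a) with $\gamma=1$, take $\varepsilon=1/b$. Then $\rho_t\uparrow b$ and $\rho_t^2H_t/K_t\to1$. For $\gamma<1$, the limit of $\rho_t$ equals $\beta$ at $\varepsilon=1/(2\beta)$ and one at $\varepsilon=1$. By continuity, some $\varepsilon\in[1/(2\beta),1)$ gives $\rho_t\uparrow b$. Equation 12 and monotonicity in $\varepsilon$ give $\lim_t\rho_t^2H_t/K_t\ge1/2$. In both cases, take $g_0=\sqrt{Lb}$, for which $t_1$ is constant. Equations 10–11 prove the claim because $2\sqrt2\,e<10$.

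For part (b), take $\varepsilon=1/(2\beta_\tau)$ and $g_0=3$. Since $H_t\le2\lambda$ for $t\le\tau$, we have $\rho_t\ge(t-D)/(4\lambda\beta_\tau)$. Thus $t_1=O(\sqrt\tau)$. Also $1\ge\rho_{t_0}/\rho_\tau\ge a_{t_0}/a_\tau\to1$. Equations 10–12 prove the claim because $(9/8)\,2\sqrt2\,e<10$. □

### A.6 Lower bound for competitive rules

*Proof of Theorem 3.* Set

$$\eta=\frac1{10\Lambda(n+1)^2},\qquad w_i=\eta^{q-i},\qquad g=\frac{n}{n+1}Lb\ge2.$$

Use $q$ calibration pairs and one pulse pair, so that $N=2q+2$. The target $Y$ equals $\pm\sqrt{Nw_i/2}\,e_i$ on calibration pair $i$ and vanishes on the pulse pair. Let $E_i$ equal $\pm\sqrt{N/2}\,e_i$ on the pulse pair and vanish elsewhere.

Put $t_0=\tau-n$ and $t_1=t_0-\lceil\log_2\tau\rceil$. For $t_1\le t\le\tau$, define

$$\xi_t=\frac{\sqrt{\eta^q\tau}}b\,g^{t-t_0},\qquad i(t)=\max\{1,\lceil(t-t_0)/D\rceil\}.$$

Note that $\xi_{t_1}\le1$. Set $Z_1=Y/b$ and

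$$f_{t_1-1}(X)=Y/b+\xi_{t_1}E_1,\qquad f_{t-1}(X)=Y/b+\min\{\xi_t,L\|X\|\}E_{i(t)}\quad(t_1<t\le\tau).$$

All other maps equal $Y/b$. The maps are $L$-Lipschitz and satisfy Equation 1 with $c=2$. Assumption 2 holds because $w_i\le1$. Take $\tau$ large enough that $t_1-D\ge\tau/2$ and $\Gamma(t)\le\eta^q\tau$ for $t_1\le t\le\tau$.

Suppose that $Z_s=Y/b+\xi_sE_{i(s)}$ for $t_1\le s\le t$, and let $i=i(t)$. Consider the comparator with no intercept that annihilates coordinates below $i$ and multiplies the others by $b$. It annihilates every matured pulse issued after $t_0$. Its loss is therefore at most

$$\tau\sum_{k<i}w_k+b^2\sum_{s=t_1}^{t_0}\xi_s^2\le2\eta w_i\tau+2\eta^q\tau\le4\eta w_i\tau.$$

Let $A=J^\top B_t$. Because the signs in a pair are opposite, the intercept can only increase the loss on that pair. Calibration pair $i$ thus contributes at least $(t-D)w_i|A^\top e_i/b-e_i|^2$ to $\mathcal L_t(B_t)$. Equation 4 gives

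$$|A^\top e_i/b-e_i|^2\le10\Lambda\eta=(n+1)^{-2}.$$

The same sign argument on the pulse pair yields $\|\widetilde Z_t\|\ge\xi_t|A^\top e_i|\ge\frac n{n+1}b\,\xi_t$. For $t<\tau$, this gives $L\|\widetilde Z_t\|\ge\xi_{t+1}$ and continues the induction. At $t=\tau$,

$$\|\widetilde Z_\tau\|\ge\Big(\frac n{n+1}\Big)^{n+1}\sqrt{\eta^q\tau}\,(Lb)^n\ge\tfrac14\sqrt{\eta^q\tau}\,(Lb)^n.\qquad\square$$

### A.7 Sparse-sensing thresholds

*Proof of Theorem 4(a)–(b).* Both hypotheses imply $\gamma<1$. Let $x_t=\|Z_t\|$ and $K=\lim_tK_t$. Lemma 1 gives

$$\|\widetilde Z_t\|\le\beta(1+x_t),\qquad x_{t+1}\le c+L\beta+L\beta x_t.$$

This proves (a) and reduces (b) to bounding $\mathbb Ex_t^r$.

Choose $g>\max\{1,L\beta\}$ with $(1-p)g^r<1$. Then choose $0<\sigma\le r/2$ with $(1-p)g^r\gamma^{-\sigma n}<1$. For all sufficiently large $\theta>c^2$,

$$x_{t+1}\le g\max\{x_t,\sqrt\theta\}. \tag{13}$$

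Set $V_t=G_t+\lambda I$ and $\Delta_t=\Psi(V_{t-D}+\Sigma_t)-\Psi(V_{t-D})\ge0$. Since $V_t\succeq\gamma^D(V_{t-D}+\Sigma_t)$, Lemma 2 shows that any $\ell$ consecutive decisions satisfy

$$\sum_k\Delta_k\le n\log(1+\theta/\lambda)+\ell n\log(1/\gamma). \tag{14}$$

Let $j_t$ be the first location maximizing $|\widetilde z_{t,j}|$. Call $t$ a *hit* if $j_t\in S_t$. The location $j_t$ is determined by earlier sensor sets, so the hit indicators are independent Bernoulli variables with mean $p$. At a hit, Equations 5 and 7 give

$$\|\widetilde Z_t\|^2\le|\widetilde z_{t,j_t}|^2\le m\operatorname{tr}(B_t^\top\Sigma_tB_t)\le mKe^{\Delta_t}\Big(1+\frac1\lambda+\frac{Nx_t^2}{m\theta}\Big).$$

If also $x_t^2\ge\theta$, then

$$\frac{x_{t+1}^2}{x_t^2}\le\frac{Ce^{\Delta_t}}\theta,\qquad C=2c^2+2L^2K(m+m/\lambda+N).$$

The constant $C$ does not depend on $\theta$. Let $\chi_t=(C/\theta)^\sigma$ at a hit and $\chi_t=1$ otherwise. At a hit, we bound $2\sigma$ powers of $x_{t+1}/x_t$ by the last display and the remaining $r-2\sigma$ powers by Equation 13. At other decisions we use Equation 13 alone. Thus, whenever $x_t^2\ge\theta$,

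$$(x_{t+1}/x_t)^r\le g^re^{\sigma\Delta_t}\chi_t.$$

Suppose $x_t^2\ge\theta$, and let $s<t$ be the last decision with $x_s^2<\theta$. It exists because $x_1\le c$. Equations 13–14 give

$$x_t^r\le g^r\theta^{r/2}(1+\theta/\lambda)^{\sigma n}\prod_{k=s+1}^{t-1}\big(g^r\gamma^{-\sigma n}\chi_k\big).$$

Summing over the possible values of $s$ and taking expectations yields

$$\mathbb Ex_t^r\le\theta^{r/2}+g^r\theta^{r/2}(1+\theta/\lambda)^{\sigma n}\sum_{\ell\ge0}\Big[g^r\gamma^{-\sigma n}\big(1-p+p(C/\theta)^\sigma\big)\Big]^\ell.$$

For sufficiently large $\theta$, the bracket is below one. □

*Proof of Theorem 4(c)–(d).* Let $\rho_t=(\lambda+a_t\varepsilon)/(\lambda+a_t\varepsilon^2)$, with limit $\rho_\infty$. For $\gamma<1$, the choice $\varepsilon=1/(2\beta)$ gives $\rho_\infty=\beta$. For $\gamma=1$, the limit $\rho_\infty=1/\varepsilon$ can be made arbitrarily large. We can therefore fix $\varepsilon\in(0,1)$ and $1<g<L\rho_\infty$, with $(1-p)g^r>1$ in part (d). Choose $0<\vartheta\le1/2$ and $t_1$ such that $L(\rho_t-\vartheta)\ge g+\vartheta$ for $t\ge t_1$.

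Index the locations by $0,\dots,N-1$. Put $s_0=0$, and give the other locations signs $s_j=\pm1$ whose sum has absolute value at most one. The target is $s_je_1$. Define

$$f(X)_j=\varepsilon s_je_1\quad(j\ge1),\qquad f(X)_0=L\langle X_0,e_1\rangle e_1.$$

Start from $z_{1,j}=\varepsilon s_je_1$ for $j\ge1$ and $z_{1,0}=\sqrt N\,e_1$. The assumptions hold with $c=2$.

For $0<\eta\le1/2$, call a sensor set $S$ *good* if $0\notin S$ and $|m^{-1}\sum_{j\in S}s_j|\le\eta$. This sample mean has expectation $O(1/N)$ and variance at most $1/m$. By Chebyshev's inequality, the probability $P_N$ of a good set tends to $1-p$ as $N\to\infty$ with $pN$ an integer.

Suppose all sensor sets so far are good. For $t>D$, only the first two entries $(w_0,w_1)$ of the first column of $B_t$ can be nonzero. They solve

$$\begin{pmatrix}1+\alpha&\varepsilon\bar s\\\varepsilon\bar s&\varepsilon^2+\alpha\end{pmatrix}\begin{pmatrix}w_0\\w_1\end{pmatrix}=\begin{pmatrix}\bar s\\\varepsilon+\alpha\end{pmatrix},\qquad\alpha=\lambda/a_t.$$

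Here $\bar s$ is the discounted mean of the sampled signs, so $|\bar s|\le\eta$. The solution is uniformly continuous on $0\le\alpha\le\lambda$, $|\bar s|\le1/2$, and equals $(0,\rho_t)$ at $\bar s=0$. We may therefore fix $\eta$, independently of $N$ and $t$, so that $|w_0|\le1$ and $w_1\ge\rho_t-\vartheta$. These bounds also hold for $t\le D$, when $(w_0,w_1)=(0,1)$.

Write $z_{t,0}=\zeta_te_1$. As long as $\zeta_t\ge0$,

$$\zeta_{t+1}\ge L(\rho_t-\vartheta)\zeta_t-L.$$

We have $\rho_t-\vartheta\ge1/2$, $\zeta_1=\sqrt N$, and $t_1$ independent of $N$. For large $N$, the sequence therefore stays positive through $t_1$ and satisfies $\zeta_{t_1}\ge L/\vartheta$. From then on, $\zeta_{t+1}\ge g\zeta_t$. Since $\|\widetilde Z_t\|\ge\zeta_{t+1}/(L\sqrt N)$, we obtain $\|\widetilde Z_t\|\ge C'g^t$ for $t\ge t_1$ and some $C'>0$.

Under static sensing, all sets are good with probability $P_N$, which exceeds $1-p-\delta$ for large $N$. This proves (c). Under resampled sensing, the first $t$ sets are good with probability $P_N^t$. Hence $\mathbb E\|\widetilde Z_t\|^r\ge(C')^r(P_Ng^r)^t$, and $P_Ng^r>1$ for large $N$. This proves (d). □

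### A.8 Least-squares regulation

*Proof of Corollary 1.* Put $B_t=(A-\widehat A_t)^\top$ and $G_t=\sum_{s\le t}\gamma^{t-s}x_sx_s^\top$. Then $x_{t+1}=B_t^\top x_t+w_t$ and

$$(G_{t-1}+\lambda I)B_t=\lambda A^\top-\sum_{s<t}\gamma^{t-1-s}x_sw_s^\top.$$

The Cauchy–Schwarz step in Lemma 1 gives $B_t^\top(G_{t-1}+\lambda I)B_t\preceq KI$, with $K=\lambda M^2+(1-\gamma)^{-1}=(q+1)^2$. In particular, $\|B_t\|_2\le b:=\sqrt{K/\lambda}=M\sqrt{1+1/q}$.

The derivation of Equation 9 uses only these two matrix bounds and Equation 1. Apply it with $N=D=L=c=1$ and no intercept, so that $J=I_q$ and the term $1/\lambda$ in $\kappa$ is absent. Then $g=M(1+1/q)$ and $\kappa\le1+1/K\le5/4$. Hence

$$|x_{t+1}|\le1+e^{5/2}\sqrt{5/4}\,(q+1)^2M^q\le15(q+1)^2M^q.$$

For the lower bound, we reveal $A$ one direction at a time, in the spirit of Chen & Hazan (2021). Take $w_t=0$ and a unit vector $x_1=v_1$. Suppose that $v_1,\dots,v_t$ are orthonormal, that $x_t$ lies in their span, and that $r_t=\langle x_t,v_t\rangle\ge M^{t-1}$. Suppose also that $Av_i=Mv_{i+1}$ for $i<t$. The vector $y=u_t+A(x_t-r_tv_t)$ is then already determined.

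If $t<q$, choose a further orthonormal vector $v_{t+1}$ with $y\in\operatorname{span}(v_1,\dots,v_{t+1})$ and $\langle y,v_{t+1}\rangle\ge0$. Setting $Av_t=Mv_{t+1}$ gives $r_{t+1}\ge Mr_t$. At $t=q$, set $Av_q=\pm Mv_1$, with the sign that makes $|x_{q+1}|\ge Mr_q\ge M^q$. The matrix $A/M$ is orthogonal, so the instance is admissible. □
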